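# A Short Proof of the Semidefinite Approximation of Distributionally Robust Expected Residual Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust expected residual minimization (DRERM) is a model for stochastic variational inequalities whose distribution is only partly known. Hori, Yamakawa and Yamashita approximated it conservatively by a nonlinear semidefinite program (NSDP) and gave a condition for convexity of that program. We derive both the approximation theorem and a sharp convexity criterion from one completed square, without strong duality or a Hessian computation. We also show that two assertions of the original paper are false as stated: exactness of the approximation, and convexity for a general support. Corrected statements follow from the same identity.

**Keywords:** stochastic variational inequality; regularized gap function; distributionally robust optimization

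**AMS classification:** 90C33; 90C15; 90C22

## 1. Introduction

Let $S\subset\mathbb R^n$ be a nonempty closed convex set, and let $\xi$ be a random vector with values in $\Xi\subset\mathbb R^m$. The stochastic variational inequality problem asks for $x^*\in S$ such that, almost surely,
$$\langle F(x^*,\xi),u-x^*\rangle\ge0\qquad\forall u\in S .$$
Such a point seldom exists. Expected residual minimization (ERM), introduced by Chen and Fukushima [4], therefore minimizes the mean of a merit function. A common choice is Fukushima's regularized gap function [6] with parameter $\alpha>0$:
$$f_\alpha(x,\xi):=\max_{u\in S}\varphi(x,u;\xi),\qquad \varphi(x,u;\xi):=\langle F(x,\xi),x-u\rangle-\frac1{2\alpha}\|u-x\|^2 .$$

For a distribution known only to lie in a moment set $\mathscr P$, Hori, Yamakawa and Yamashita [7] proposed
$$\text{(DRERM)}\qquad \min_{x\in S}\ \sup_{P\in\mathscr P}\mathbb E_P[f_\alpha(x,\xi)].$$
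Building on Delage and Ye [5] and on Zhu et al. [12], they passed to a semi-infinite program (SIP) and then to a nonlinear semidefinite program (NSDP). Their main assertions, numbered as in the arXiv version, are the following.

- **(A)** (NSDP) is a conservative approximation of (SIP), and hence of (DRERM) [7, Theorem 2.9].
- **(B)** (NSDP) is convex if $F(\cdot,\xi)$ is affine and strongly monotone with modulus $\beta_0$ for all $\xi\in\Xi$, and $\alpha\ge1/(2\beta_0)$ [7, Theorem 2.16].
- **(C)** A solution of (NSDP) solves (DRERM) if $\Xi$ is an ellipsoid or $\mathbb R^m$ [7, Corollary 2.10 and Theorem 2.13].

We know of no proofs other than those in [7]. There, (A) is reached through a chain of lemmas on Lagrangian duality and the S-procedure, and is transferred to (DRERM) by strong duality for moment problems. Assertion (B) has a separate argument, based on a $3\times3$ block Hessian and its Schur complement.

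In this paper, both arguments are replaced by one identity containing a free vector $u$. Taking $u\in S$ proves (A) in full. Taking $u=0$ gives a necessary and sufficient condition for convexity of the matrix function in (NSDP), which contains (B) for $\Xi=\mathbb R^m$. The remaining assertions cannot be proved as stated: **(C) is false for both kinds of support, and (B) is false for general $\Xi$.** We replace (C) by a sharp error bound. Under the unchanged hypothesis of (B), we obtain a conservative linear semidefinite program that is at least as tight as (NSDP).

The ingredients are classical. The identity writes the duality gap of a strictly convex quadratic program as a square plus complementarity terms, and the inequalities it yields for (A) are those underlying [7]. Our moment estimate is the easy half of [5, Lemma 1]. Aghassi, Bertsimas and Perakis [2] used duality to obtain convex formulations of variational inequalities. The threshold $1/(2\beta_0)$ appears for the ERM in Agdeppa, Yamashita and Fukushima [1]. Xie and Shanbhag [11] found hidden convexity in robust complementarity problems, and the lifting in Section 3.2 is that of Shor [10].

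Section 2 contains the short proof. Section 3 gives the counterexamples and corrections, and Section 4 concludes.

We write $\mathbb S^m$ for the symmetric matrices of order $m$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $\operatorname{val}$ for an optimal value. For a polynomial $h(\xi)$ of degree at most two, $[h]\in\mathbb S^{m+1}$ is the matrix with $h(\xi)=(1,\xi^\top)[h](1,\xi^\top)^\top$. It depends linearly on $h$. Since the multiples of the vectors $(1,\xi^\top)^\top$ are dense in $\mathbb R^{m+1}$,
$$[h]\succeq O\iff h\ge0\ \text{ on }\mathbb R^m. \tag{1}$$

## 2. Approximation and convexity of distributionally robust ERM

The following assumptions, taken from [7], hold throughout.

**Assumption 1.** The set $\mathscr P$ consists of the probability measures $P$ on $\Xi$ with
$$\|\Sigma_0^{-1/2}(\mathbb E_P[\xi]-\mu_0)\|^2\le\gamma_1,\qquad \mathbb E_P[(\xi-\mu_0)(\xi-\mu_0)^\top]\preceq\gamma_2\Sigma_0,$$
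where $\gamma_1\ge0$, $\gamma_2\ge1$, $\mu_0\in\Xi$ and $\Sigma_0\succ O$.

**Assumption 2.** The mapping $F(x,\cdot)$ is affine for every $x$, and
$$S=\{x\mid Ax=b,\ x\ge0\},\qquad \Xi=\{\xi\mid g_i(\xi)\le0,\ i=1,\dots,p\},$$
where $A\in\mathbb R^{l\times n}$, $b\in\mathbb R^l$, and each $g_i$ is a polynomial of degree at most two. We allow $p=0$, in which case $\Xi=\mathbb R^m$.

For $y_0\in\mathbb R$, $y\in\mathbb R^m$, $Y\in\mathbb S^m$, $\lambda\in\mathbb R^l$ and $\mu\in\mathbb R^n$, put
$$Q(\xi):=y_0+y^\top\xi+\xi^\top Y\xi,$$
$$\omega_\alpha(x,\lambda,\mu;\xi):=\frac\alpha2\|F(x,\xi)+A^\top\lambda-\mu\|^2+\langle b-Ax,\lambda\rangle+\langle\mu,x\rangle .$$
The two programs of [7] share the objective
$$J:=z_0+Q(\mu_0)+\gamma_2\langle\Sigma_0,Y\rangle$$
and the constraints
$$x\in S,\qquad Y\succeq O,\qquad z_0\ge\sqrt{\gamma_1}\,\|\Sigma_0^{1/2}\nabla Q(\mu_0)\|, \tag{2}$$
where $\nabla Q(\mu_0)=y+2Y\mu_0$. With $w:=(x,\lambda,\mu,y_0,y,Y)$ and $\mathcal D_\alpha(w):=[Q-\omega_\alpha]$, they are
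$$\begin{aligned}
\text{(SIP)}\quad&\min\ J\quad\text{s.t. (2)},\quad Q\ge f_\alpha(x,\cdot)\ \text{ on }\Xi;\\
\text{(NSDP)}\quad&\min\ J\quad\text{s.t. (2)},\quad \mu\ge0,\quad s\ge0,\quad \mathcal D_\alpha(w)+\sum_{i=1}^p s_i[g_i]\succeq O .
\end{aligned}$$
The program (NSDP′) of [7] is the case $p=0$. It omits $Y\succeq O$, which then follows from the lower right block of $\mathcal D_\alpha(w)\succeq O$.

### 2.1. Approximation of SIP by NSDP

**Lemma 2.1.** For all $x,\lambda,\mu,\xi$ and every $u\in\mathbb R^n$,
$$\omega_\alpha=\varphi(x,u;\xi)+\frac\alpha2\Big\|F(x,\xi)+A^\top\lambda-\mu+\frac{u-x}\alpha\Big\|^2+\langle b-Au,\lambda\rangle+\langle\mu,u\rangle. \tag{3}$$

*Proof.* The squared term expands to
$$\frac\alpha2\|F(x,\xi)+A^\top\lambda-\mu\|^2+\langle A^\top\lambda-\mu,u-x\rangle-\varphi(x,u;\xi).$$
After substitution, the terms containing $u$ cancel and the definition of $\omega_\alpha$ remains. ∎

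**Theorem 2.2.** If $(w,z_0,s)$ is feasible for (NSDP), then $(x,y_0,y,Y,z_0)$ is feasible for (SIP). Every feasible point of (SIP) satisfies $\sup_{P\in\mathscr P}\mathbb E_P[f_\alpha(x,\xi)]\le J$. In particular,
$$\operatorname{val}(\mathrm{DRERM})\le\operatorname{val}(\mathrm{SIP})\le\operatorname{val}(\mathrm{NSDP}).$$

*Proof.* For $u\in S$ and $\mu\ge0$, the last three terms of (3) are nonnegative. Maximizing over $u\in S$ and then using (1), we get
$$f_\alpha\le\omega_\alpha\le Q+\sum_i s_ig_i\le Q\quad\text{on }\Xi. \tag{4}$$
This is the first claim. For the second, let $P\in\mathscr P$. We have $0\le f_\alpha\le Q$ on $\Xi$, and expansion of $Q$ at $\mu_0$ gives
$$\mathbb E_P[Q]=Q(\mu_0)+\langle\nabla Q(\mu_0),\mathbb E_P[\xi]-\mu_0\rangle+\big\langle Y,\mathbb E_P[(\xi-\mu_0)(\xi-\mu_0)^\top]\big\rangle .$$
The second term is at most $z_0$ by the Cauchy–Schwarz inequality. The third is at most $\gamma_2\langle\Sigma_0,Y\rangle$ because $Y\succeq O$. Hence $\mathbb E_P[Q]\le J$. ∎

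### 2.2. Convexity of NSDP

**Assumption 3.** $F(x,\xi)=M(\xi)x+q(\xi)$, where $M$ and $q$ are affine in $\xi$.

Under this assumption, put
$$N(\xi):=\frac12\big(M(\xi)+M(\xi)^\top\big)-\frac1{2\alpha}I .$$
The hypothesis of (B) gives $N(\xi)\succeq O$ for all $\xi\in\Xi$. A matrix-valued function is called *psd-convex* if it satisfies the convexity inequality in the order $\preceq$.

**Theorem 2.3.** Under Assumption 3, $-\mathcal D_\alpha$ is psd-convex if and only if $N(\xi)\succeq O$ for all $\xi\in\mathbb R^m$. In that case (NSDP) is a convex program.

*Proof.* By (1), $-\mathcal D_\alpha=[\omega_\alpha-Q]$ is psd-convex exactly when $\omega_\alpha-Q$ is convex in $w$ for each $\xi\in\mathbb R^m$. The term $Q$ is linear in $w$, and (3) with $u=0$ reads
$$\omega_\alpha=x^\top N(\xi)x+\frac\alpha2\|r\|^2+\langle q(\xi),x\rangle+\langle b,\lambda\rangle,\qquad r:=F(x,\xi)+A^\top\lambda-\mu-\frac x\alpha. \tag{5}$$
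Since $r$ is affine in $w$, this is convex if $N(\xi)\succeq O$. Conversely, restrict it to the affine subspace $\lambda=0$, $\mu=F(x,\xi)-x/\alpha$. There it equals $x^\top N(\xi)x+\langle q(\xi),x\rangle$, so convexity forces $N(\xi)\succeq O$. Finally, $J$ is linear and the other constraints of (NSDP) are convex. ∎

**Remark 1.** Since $N$ is affine, the condition says that $N$ is constant and positive semidefinite. Thus (B) holds when $\Xi=\mathbb R^m$. It also holds for every $\Xi$ when the symmetric part of $M(\xi)$ is constant, as in the games of [7, Section 3]. These are all the cases in which the psd-convexity asserted in [7, Theorem 2.16] is true.

## 3. Counterexamples and corrections

The short proof is now complete. This section treats the assertions of [7] that fail. The corrections use the following standard fact.

**Lemma 3.1.** Let $h$ be a polynomial of degree at most two with $h\ge0$ on $\Xi$. Assume Slater's condition: some $\hat\xi$ satisfies $g_i(\hat\xi)<0$ for all $i$. Assume also that either

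1. $p\le1$, or
2. $h$ and all the $g_i$ are convex.

Then $h+\sum_i s_ig_i\ge0$ on $\mathbb R^m$ for some $s\ge0$.

The case $p=0$ is trivial, and $p=1$ is the S-lemma [8]. The second case is the multiplier theorem of convex programming [9, Theorem 28.2].

### 3.1. Exactness of the approximation

The proof of (C) rests on [7, Lemma 2.2], in which two quantifiers are interchanged. Strong duality supplies multipliers $(\lambda,\mu)$ for each $\xi$, whereas (NSDP) needs one pair for all $\xi$. This is the distinction between adjustable and static variables in robust optimization [3], and it can change the solution.

**Example 1.** Let $\alpha=1$, $m=1$, $\mu_0=0$, $\Sigma_0=1$, $\gamma_1=0$ and $\gamma_2=1$. Let $\Xi$ be either $\mathbb R$ or the ellipsoid $[-2,2]$, given by $g_1(\xi)=\xi^2/4-1$. Take $A=(0,1)$, $b=1$ and
$$F(x,\xi)=\begin{pmatrix}1&-\xi\\ \xi&1\end{pmatrix}x+\begin{pmatrix}\xi-1\\-1\end{pmatrix}.$$
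All the hypotheses of (B) and (C) hold, with $\beta_0=1$.

The points of $S$ are $x=(t,1)$ with $t\ge0$. At such a point, $F=(t-1,\xi t)$ and $f_\alpha=\frac12(t-1)^2$. Thus (DRERM) has the unique solution $(1,1)$ and value $0$. Taking $Q=0$ and $z_0=0$ there shows that (SIP) has value $0$ too.

At a feasible point of (NSDP), with $\mu=(\mu_1,\mu_2)\ge0$,
$$\omega_\alpha=\tfrac12(t-1)^2+\tfrac12(\xi t+\lambda-\mu_2)^2+\tfrac12\mu_1^2+\mu_1+\mu_2 .$$
Applying (4) at $\xi=\pm1$ gives
$$J=z_0+\frac{Q(1)+Q(-1)}2\ \ge\ \frac{(t-1)^2+t^2}2=\frac14+\Big(t-\frac12\Big)^2 .$$
The value $1/4$ is attained at $t=1/2$ with $Q=\omega_\alpha=(1+\xi^2)/8$ and with $\lambda,\mu,s,z_0$ all zero. Hence (NSDP) has value $1/4$, and each of its solutions has $x=(1/2,1)$. This point does not solve (DRERM). ∎

A third choice of $u$ in (3) bounds the loss. Write $F(x,\xi)=F(x,\mu_0)+C(x)(\xi-\mu_0)$, and put
$$\Delta(x):=\frac{\alpha\gamma_2}2\operatorname{tr}\big(C(x)\Sigma_0C(x)^\top\big).$$

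**Theorem 3.2.** Suppose that $p\le1$ and Slater's condition holds. For each feasible point of (SIP) with objective value $J$, there is a feasible point of (NSDP) with the same $x$ and objective value $J+\Delta(x)$. In particular, if $x^*$ is part of a solution of (SIP), then
$$0\le\operatorname{val}(\mathrm{NSDP})-\operatorname{val}(\mathrm{SIP})\le\Delta(x^*).$$

*Proof.* Let $u$ maximize $\varphi(x,\cdot\,;\mu_0)$ over the polyhedron $S$. The Karush–Kuhn–Tucker conditions give $\lambda$ and $\mu\ge0$ with
$$F(x,\mu_0)+A^\top\lambda-\mu+\frac{u-x}\alpha=0,\qquad\langle\mu,u\rangle=0 .$$
Put $e(\xi):=\frac\alpha2\|C(x)(\xi-\mu_0)\|^2$. By (3),
$$\omega_\alpha=\varphi(x,u;\cdot)+e\le f_\alpha+e\le Q+e\quad\text{on }\Xi .$$
Replace $Q$ by $Q+e$. This leaves $Q(\mu_0)$ and $\nabla Q(\mu_0)$ unchanged and adds $\frac\alpha2C(x)^\top C(x)$ to $Y$. So (2) still holds, and $J$ increases by $\Delta(x)$. Lemma 3.1 and (1) provide the required $s$. ∎

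**Remark 2.** The bound is attained. In Example 1, replace $F$ by $(x_1-1,\ x_2-1+\xi)$. Then $\Delta\equiv1/2$, and the same calculation gives $\operatorname{val}(\mathrm{SIP})=0$ and $\operatorname{val}(\mathrm{NSDP})=1/2$.

### 3.2. Convexity for a general support

The proof of (B) in [7] uses monotonicity at every $\xi\in\mathbb R^m$, although it is assumed only on $\Xi$. Under the stated hypothesis, even the feasible set of (NSDP) can be nonconvex.

**Example 2.** Let $n=m=1$, $S=\mathbb R_+$ (so $A=0$, $b=0$), $g_1(\xi)=\xi^2-1$ and $F(x,\xi)=(2+\xi)x$. Take $\alpha=2$ and the moment data of Example 1. The hypothesis of (B) holds with $\beta_0=1$, and
$$\omega_\alpha=\big((2+\xi)x-\mu\big)^2+\mu x .$$
With $\lambda=s=z_0=0$, the points
$$(x,\mu,Q)=\big(1,0,(2+\xi)^2\big)\quad\text{and}\quad(x,\mu,Q)=(0,1,1)$$
are feasible, since $Q=\omega_\alpha$ at each. At their midpoint, $s=0$ and $(Q-\omega_\alpha)(-3)=1-\frac54<0$. By (1), the midpoint is infeasible. ∎

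Formula (5) shows that $x^\top N(\xi)x$ is the only obstacle, so we replace it by $\langle N(\xi),X\rangle$. Precisely, let (SDP) be (NSDP) with a new variable $X\in\mathbb S^n$ and with its last constraint replaced by
$$X\succeq xx^\top,\qquad \Big[Q-\omega_\alpha-\ell+\sum_i s_ig_i\Big]\succeq O,\qquad\text{where }\ \ell(\xi):=\langle N(\xi),X-xx^\top\rangle. \tag{6}$$

**Theorem 3.3.** Suppose that Assumption 3 holds and $N(\xi)\succeq O$ for all $\xi\in\Xi$.

1. (SDP) can be written as a linear semidefinite program. Its feasible points give feasible points of (SIP), and
$$\operatorname{val}(\mathrm{SIP})\le\operatorname{val}(\mathrm{SDP})\le\operatorname{val}(\mathrm{NSDP}).$$
2. Suppose also that Slater's condition holds, and that $p\le1$ or all the $g_i$ are convex. Then (SDP) and (NSDP) admit the same feasible pairs $(w,z_0)$. In particular, (NSDP) is convex once $s$ is projected out.

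*Proof.* In (5), write $r=R\,(1,\xi^\top)^\top$, where the matrix $R$ is affine in $w$. The second constraint in (6) becomes $L-\frac\alpha2R^\top R\succeq O$, where
$$L:=\Big[Q-\langle N(\cdot),X\rangle-\langle q(\cdot),x\rangle-\langle b,\lambda\rangle+\sum_i s_ig_i\Big]$$
is linear in $(w,s,X)$. By Schur complements, (6) is equivalent to
$$\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq O,\qquad \begin{pmatrix}L&R^\top\\R&\frac2\alpha I\end{pmatrix}\succeq O .$$
The other constraints are linear, semidefinite or second-order cone constraints, so they too can be written as linear matrix inequalities.

At a feasible point of (SDP), $\ell\ge0$ on $\Xi$. Hence $f_\alpha\le\omega_\alpha\le\omega_\alpha+\ell\le Q$ on $\Xi$, as in (4). Every feasible point of (NSDP) extends to one of (SDP) by setting $X=xx^\top$. This proves part 1.

For part 2, take a feasible point of (SDP). The function $\ell$ is affine and nonnegative on $\Xi$, so Lemma 3.1 and (1) give $s'\ge0$ with $[\ell+\sum_i s_i'g_i]\succeq O$. Adding this to the second constraint in (6) shows that $(w,z_0,s+s')$ is feasible for (NSDP). ∎

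Part 2 applies to boxes and to intersections of ellipsoids with nonempty interior, the two families of supports given as examples in [7].

## 4. Concluding remarks

Identity (3) gives the conservative approximation when $u\in S$, the convexity criterion when $u=0$, and an error bound when $u$ is the maximizer at $\xi=\mu_0$. Under the hypotheses of (B), (DRERM) therefore does have a conservative convex semidefinite approximation that needs no numerical integration. That approximation need not be exact, even for $\Xi=\mathbb R^m$.

Since (3) holds pointwise, it remains valid when $\lambda$ and $\mu$ depend on $\xi$. We leave open how much of the gap in Theorem 3.2 can be closed by tractable families of such multipliers.
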